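# Stable Recovery from Polynomial Measurements: The Gaussian Exponent Is Optimal, but Least Squares Can Miss It

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reeves showed that least squares recovers a signal near a union of $N$ subspaces of dimension $d$ from $m>d$ Gaussian measurements, with a stability constant of order $N^{2/(m-d)}$. We determine the optimal exponent for sensing matrices whose independent isotropic rows are polynomials of bounded degree in a Gaussian vector, or Fourier samples of bounded bandwidth. For fixed $m$, $d$ and failure probability at most $0.4$, it is again $2/(m-d)$. The upper bound is non-asymptotic, loses only logarithmic factors in $N$, and depends on the degree but not otherwise on the signal length. Least squares does not always attain it: for $N$ points and rank-one tensor measurements of order $r$, its exponent is at least $r$ times too large. Small-ball estimates alone cannot prove it either. Our decoder, which is randomized and not computationally efficient, deletes a few candidates before fitting. Its analysis rests on counting tangencies between plane curves.**

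## I. Introduction

Suppose that a signal $x^\star\in\mathbb R^n$ is observed through
$$y=Ax^\star+w,\tag{1}$$
where $A$ is a known random $m\times n$ matrix and $w$ is noise. Let $\mathcal M$ be a union of $N$ affine subspaces of dimension at most $d<m$, and let $\rho_{\mathcal M}(x)$ be the distance from $x$ to $\mathcal M$. We call a possibly randomized decoder *$(C,\beta)$-stable* if, for every fixed $x^\star$ and $w$,
$$\mathbf P\big[\|\hat x-x^\star\|^2\le C\big(\rho^2_{\mathcal M}(x^\star)+\|w\|^2\big)\big]\ge1-\beta.\tag{2}$$
For Gaussian $A$ and fixed $m,d,\beta$, Reeves [1] proved that least squares over $\mathcal M$ is stable with $C=O(N^{2/(m-d)})$. His proof uses the exact Gaussian law of the errors. We ask whether this exponent can be improved, and whether it survives for structured rows such as the rank-one measurements of phase retrieval.

One approach to structured rows is through small-ball estimates. These give strong results when $m$ exceeds a multiple of the model complexity [2], [3]. Combined with a union bound, they also apply when $m$ barely exceeds the dimension [4], [5]. However, a polynomial of degree $r$ and unit norm in Gaussian variables can be smaller than $\varepsilon$ with probability of order $\varepsilon^{1/r}$ [6]. For $N$ points, this approach therefore gives $N^{2r/m}$ instead of $N^{2/m}$.

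A second approach comes from geometric measure theory. Restricted projection theorems [7]–[9] show that evaluating polynomials at a random point preserves Hausdorff dimension as well as a fully random projection does. These results concern a fixed ambient dimension, and their discretized forms allow overlaps of multiplicity $\delta^{-\varepsilon}$ at resolution $\delta$. Unique decoding cannot tolerate even two distant candidates with the same observation.

We show that the optimal exponent is $2/(m-d)$ for every degree. Table I summarizes the results.

**TABLE I.** Worst-case exponent of $N$ in the stability constant.

| rows of $A$ | least squares | best decoder |
|---|---|---|
| Gaussian | $\frac2{m-d}$ (upper bound in [1]) | $\frac2{m-d}$ |
| rank-one tensors of order $r$ | $\ge\max\{\frac{2r}m,\frac{2(r-1)}{m-d}\}$ | $\frac2{m-d}$ |
| Fourier samples of bounded bandwidth | not determined here | $\frac2{m-d}$ |
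| some rows with small-ball exponent $1/r$ | $\ge\frac{2r}m$ | $\ge\frac{2r}m$ |

## II. Main Result

The rows of $A$ are $a_j^T/\sqrt m$, where the $a_j$ are independent copies of a vector $a$. We assume that $a$ is *isotropic*: $\mathbf E\langle a,u\rangle^2=\|u\|^2$ for all $u$. We write
$$\ell=m-d,\qquad\tau=N^{1/(m-d)}.$$
For a univariate polynomial $f$, let $[f]$ be the largest absolute value of its coefficients.

**Definition 1.** Let $k\ge1$ and $0<\alpha\le1$. An isotropic vector $a$ is *$(k,\alpha)$-polynomial* if it can be defined jointly with a random polynomial curve $\Gamma:\mathbb R\to\mathbb R^n$ of degree at most $k$ and a variable $t$, uniform on $[0,1)$ and independent of $\Gamma$, such that:

(a) $\Gamma(t)=\omega a$ for a random scalar $\omega$ with $|\omega|\le1$;

(b) for each $u$, almost surely $\mathbf P\big[\,[\langle\Gamma,u\rangle]\ge\alpha\|u\|\,\big|\,a\big]\ge\alpha$.

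**Theorem 1.** *Let $a$ be $(k,\alpha)$-polynomial. For every $m>d$, every $\mathcal M$ and every $\beta\in(0,1)$, there is a $(C,\beta)$-stable decoder with*
$$C=N^{2/(m-d)}\left(\frac{K(d+1)\log(2\tau)}{\beta}\right)^{K},$$
*where $K$ depends only on $k$ and $\alpha$.*

Three remarks are in order.

- The decoder knows $\mathcal M$, $\beta$ and the law of $a$. It knows neither $\rho_{\mathcal M}(x^\star)$ nor $\|w\|$.
- Theorem 2 gives a matching lower bound. Thus, for fixed $k,\alpha,d$, fixed $\beta\le0.4$, $n\ge2m$ and large $\tau$, the best worst-case constant is $\tau^2$ up to a power of $\log\tau$, uniformly in $m$, $n$ and $N$. For fixed $m$, the condition $n>m$ suffices.
- For $N$ points and a large target constant $C$, about $2\log N/\log C$ measurements suffice. By Theorem 3, least squares can need $r$ times as many.

### A. Two families of ensembles

**Lemma 1.** *The following vectors are $(2r,\alpha)$-polynomial, with $\alpha$ depending only on $r$:*

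*(i) any isotropic $a=\Phi(g)$, where $g$ is a standard Gaussian vector of any dimension and $\Phi$ is a polynomial map of degree at most $r$;*

*(ii) $a(\theta)=(1,\sqrt2\cos j\theta,\sqrt2\sin j\theta)_{1\le j\le r}$, with $\theta$ uniform on the circle.*

*Proof.* For (i) we use the Maurey–Pisier rotation. Take independent standard Gaussian vectors $g_1,g_2$ and set
$$G(s)=\frac{(1-s^2)g_1+2sg_2}{1+s^2},\qquad\Gamma(s)=2^{-r}(1+s^2)^r\,\Phi(G(s)).$$
Given $t$, the pair $g=G(t)$, $v=G(\frac{1+t}{1-t})$ is a rotation of $(g_1,g_2)$. So $g$ and $v$ are independent standard Gaussian vectors, and (a) holds. Since $|s|^i\le(1+s^2)^r$ for $i\le2r$,
$$|\langle\Phi(v),u\rangle|\le2^r(2r+1)\,[\langle\Gamma,u\rangle].$$
Gaussian hypercontractivity gives $\mathbf E\langle\Phi(v),u\rangle^4\le9^r\|u\|^4$. By the Paley–Zygmund inequality, $|\langle\Phi(v),u\rangle|\ge\|u\|/2$ with probability at least $9^{-r}/2$. This event is independent of $g$, which proves (b).

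For (ii), take $\Gamma(s)=2^{-r}(1+s^2)^r a(\theta_0+2\arctan s)$ with $\theta_0$ uniform. Then $\|u\|\le\sup_\theta|\langle a(\theta),u\rangle|\le2^r(2r+1)[\langle\Gamma,u\rangle]$. □

Case (i) includes the *rank-one ensemble of order $r$*. There a signal is a homogeneous polynomial $X$ of degree $r$, its squared norm is $\mathbf EX(g)^2$, and a measurement is $X(g)$. Order 1 is the setting of [1], and order 2 gives the measurements $g^TXg$ of phase retrieval.

### B. A converse for every ensemble

The next bound is a channel-capacity argument in the style of [10].

**Theorem 2.** *There are absolute constants $c,\tau_0>0$ with the following property. If $d<m<n$ and $\tau\ge\tau_0$, then for every distribution of $A$ there is an $\mathcal M$ for which no decoder is $(c\frac{n-m}n\tau^2,\,0.4)$-stable, even with $w=0$.*

*Proof.* Adding rows if necessary, assume that $A$ has rank $m$. Let $W$ be a uniformly random $d$-dimensional linear subspace, let $b_1,\dots,b_N,e$ be standard Gaussian in $\mathbb R^n$, and let $\mathcal M=\bigcup_i(b_i+W)$. Put
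$$x^\star=b_I+\sigma e+\lambda z,\qquad\sigma=\tau_0/\tau\le1,$$
where $I$ is uniform and $z$ is standard Gaussian in $W$.

Almost surely the row space of $A$ meets $W^\perp$ in a space of dimension $\ell$. Let $\Pi_0$ project onto this space, $\Pi_1$ onto its orthogonal complement in the row space, and $Q$ onto its orthogonal complement in $W^\perp$. Then $Q$ has rank $n-m$, and $\Pi_1$ maps $W$ onto its range.

As $\lambda\to\infty$, replacing $\Pi_1x^\star$ by $\lambda\Pi_1z$ changes the joint law with $(A,W,(b_i),I,e)$ by $o(1)$ in total variation. It therefore suffices to consider estimating $Qx^\star=Q(b_I+\sigma e)$ from $\mathcal F=(A,W,(b_i),\Pi_0x^\star)$.

Let $(I',e')$ be a conditionally independent copy of $(I,e)$ given $\mathcal F$, and set $x'=b_{I'}+\sigma e'$. With probability at least $0.99$, the vector $\Pi_0x^\star$ lies in a ball of squared radius $200\ell$. This ball has volume at most $(400\pi\mathrm e)^{\ell/2}$, and the density of $\sigma\Pi_0e$ is at most $(2\pi\sigma^2)^{-\ell/2}$. Hence, for large $\tau_0$,
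$$\mathbf P[I'=I]\le0.01+N^{-1}(200\mathrm e/\sigma^2)^{\ell/2}\le0.02 .$$

Given $(A,W)$, the pair $(I,I')$ is independent of the $Qb_i$, $Qe$ and $Qe'$. So on $\{I\ne I'\}$, the vector $Q(x^\star-x')$ is centered Gaussian with covariance at least $2Q$. For a small absolute $c_0$, its norm exceeds $2c_0\sqrt{n-m}$ with overall probability at least $0.97$.

An estimator has the same error distribution for $Qx^\star$ and $Qx'$. Its error therefore exceeds $c_0\sqrt{n-m}$ with probability at least $0.485$. On the other hand, $\rho^2_{\mathcal M}(x^\star)\le100\sigma^2n$ with probability at least $0.99$. These bounds apply to the Bayes decoder given $\mathcal M$, so averaging yields the required $\mathcal M$. □

### C. Least squares is not optimal

**Theorem 3.** *Consider the rank-one ensemble of order $r\ge2$ in $N+d$ variables. In each case below there is an $\mathcal M$ for which least squares is not $(C,0.4)$-stable:*

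*(a) $N\ge10^m$ and $C<(N^{1/m}/10)^{2r}$;*

*(b) $d\ge1$, $N$ is large in terms of $m$ and $r$, and $C<c_{m,r}N^{2(r-1)/(m-d)}$.*

*Proof.* Call the variables $\xi_1,\dots,\xi_{N-1},\zeta_0,\dots,\zeta_d$, and call the sample points $g_1,\dots,g_m$. In both cases $x^\star=0\in\mathcal M$, $\|w\|=1$, and every other point of $\mathcal M$ has norm at least $\gamma\ge1$. It is enough to find such a point with residual below 1.

(a) Let $\mathcal M=\{0\}\cup\{\gamma\xi_i^r\}_i$, with $\gamma=(N^{1/m}/10)^r$, and let $w=m^{-1/2}(1,\dots,1)$. The point $\gamma\xi_i^r$ has residual below 1 if $0<\xi_i(g_j)\le\gamma^{-1/r}$ for all $j$. These events are independent over $i$, and each has probability at least $(\gamma^{-1/r}/5)^m\ge2/N$. One of them occurs with probability at least $1-1/\mathrm e$.

(b) Let $\mathcal M$ consist of $0$ and the subspaces $\xi_i^{r-1}\big(\gamma\zeta_0+\operatorname{span}(\zeta_1,\dots,\zeta_d)\big)$. Let $w=(1,0,\dots,0)$. With probability at least $0.9$, all $\zeta_b(g_j)$ and the inverse of $(\zeta_b(g_j))_{1\le b,j\le d}$ are bounded in terms of $m$.

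Suppose also that $|\xi_i(g_1)|\ge1$ and $|\xi_i(g_j)|^{r-1}\le c_m/\gamma$ for all $j>d$. Choose the linear factor to fit the first $d$ measurements exactly. It is $O_m(\gamma)$ at every sample point, so the residual is below 1 if $c_m$ is small.

These events are independent over $i$, and each has probability at least a constant times $\gamma^{-\ell/(r-1)}$. If $\gamma$ is a small multiple of $\tau^{r-1}$, one of them occurs with probability at least $0.9$. □

### D. Anti-concentration is not enough

**Theorem 4.** *Let $r,Q\ge2$ be integers and let $N=100Q^m$. There is an isotropic $a\in\mathbb R^N$ with independent entries such that, for an absolute constant $K$,*
$$\mathbf P\big[|\langle a,u\rangle|\le\varepsilon\|u\|\big]\le K\varepsilon^{1/r}\quad\text{for all }u\ne0,\ \varepsilon>0,$$
*but no decoder for $\mathcal M=\{e_1,\dots,e_N\}$ is $(c_rN^{2r/m}/m,\,0.4)$-stable.*

*Proof.* Let each entry be $\xi+\sigma g$, where $\sigma=Q^{-r}$, $g$ is standard normal, and $\xi$ is uniform on $Q$ equally spaced points with mean zero and variance $1-\sigma^2$.

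An interval of radius $\varepsilon$ has probability at most $\varepsilon+1/Q$ under this law, and the density is at most $2Q^{r-1}$. Using the first bound for $\varepsilon\ge\sigma$ and the second for $\varepsilon<\sigma$, the probability is at most $4\varepsilon^{1/r}$. By [11, Corollary 1.4], such a bound passes from independent entries to any unit linear combination, up to an absolute factor.

Pair up columns of $A$ that have the same pattern of $\xi$'s. At most $Q^m=N/100$ remain unpaired, and paired columns are at expected distance at most $\sqrt2\sigma$. Take $x^\star$ uniform on $\mathcal M$ and $w\sim N(0,10^4\sigma^2I)$. The observations from two paired signals are then at expected total variation distance below $0.02$.

Every decoder thus has error at least $1/\sqrt2$ with probability at least $0.48$, while $\|w\|^2\le10^6m\sigma^2$ with probability at least $0.99$. Finally, $\sigma^{-2}\ge100^{-2r}N^{2r/m}$. □

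## III. Collisions of univariate polynomials

This section studies a single measurement along a single curve. From now on, $K$ denotes a constant depending only on $k$ and $\alpha$, which may change from line to line.

Let $\mathcal P$ be the real polynomials of degree at most $k$. Let $[f]_j$ be the largest absolute value among the coefficients of $f$ of index at least $j$. For $J=[t_J,t_J+|J|)$, put $f_J(s)=f(t_J+|J|s)$. Fix $K_0=2^{k+1}$ and $B=6K_0^2+2$. For $1\le j\le k$, define the compact set
$$\mathcal U_j=\{U\in\mathcal P:[U]_j\ge1,\ [U]\le B\}.$$

### A. Counting tangencies

The next lemma has several close relatives.

- Wolff [12] proved a bilinear tangency bound for circles. Galanos [13] proved a bilinear Kakeya estimate for quadratics.
- Zahl [9] obtained the exponent $1+1/j$ for higher orders, under a broadness hypothesis and with a loss of $\delta^{-\varepsilon}$.
- Lifting curves to their jets comes from [9], [14]. Bisecting boxes and charging crossings to tubes comes from Guth [15].

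We need a version that counts individual pairs without loss, so we give a proof. It uses the polynomial ham sandwich theorem [16]: any $M$ bounded open sets in $\mathbb R^D$ are simultaneously bisected in volume by a nonzero polynomial of degree $O_D(M^{1/D})$.

**Lemma 2.** *Let $f_1,\dots,f_L,h_1,\dots,h_L\in\mathcal P$ and $\eta>0$. Let $\mathcal T$ be a finite set of triples $(i,i',J)$, with $J$ from a family of disjoint intervals of equal length, such that $(f_i-h_{i'})_J/\eta\in\mathcal U_j$. If no two triples share $(i,J)$ or $(i',J)$, then $|\mathcal T|\le KL^{1+1/j}$.*

*Proof.* Rescale so that $\eta=|J|=1$. Write $\bar f=(f,f',\dots,f^{(j-1)})$. To each triple associate the box
$$\{(t,\bar h_{i'}(t)+z):t\in\operatorname{int}J,\ z\in(0,1)^j\}.$$
Let $P$ bisect all the boxes, with $\deg P\le K|\mathcal T|^{1/(j+1)}$.

Fix a triple and translate so that $J=[0,1)$. Write $f=f_i$, $h=h_{i'}$, $U=f-h$ and $\gamma=\bar U$. Call $z$ *crossing* if $P(t,\bar f(t)+z)$ or $P(t,\bar h(t)+z)$ vanishes for some $t\in(0,1)$. We claim that the crossing points in a cube $[-R_0,R_0]^j$ have measure $\varepsilon\ge1/K$, where $R_0$ depends only on $k$.

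Since $\deg U\ge j$, the polynomials $U',\dots,U^{(j)}$ are linearly independent. Hence the vectors $\gamma'(t)$ span $\mathbb R^j$, and the map $(t_1,\dots,t_j)\mapsto\gamma(t_1)+\dots+\gamma(t_j)$ is nonsingular somewhere in $(0,1)^j$. Its image contains a ball. By the inverse function theorem and compactness, the radius can be taken uniform over $\mathcal U_j$. So there is $K_1=K_1(k)$ such that each $v\in[-1,1]^j$ is a sum of at most $K_1$ vectors $\gamma(t')-\gamma(t)$ with $t,t'\in(0,1)$. Set
$$R_0=1+(2K_1+1)\sup\|\gamma(t)\|_\infty,$$
where the supremum is over $U\in\mathcal U_j$ and $t\in[0,1]$.

Let $\phi(t,z)=\operatorname{sgn}P(t,\bar h(t)+z)$ and $\psi(z)=\phi(\frac12,z)$. For noncrossing $z$, both $\phi(t,z)$ and $\phi(t,z+\gamma(t))$ are constant in $t$. If $z$, $z_0=z-\gamma(t)$ and $z'=z_0+\gamma(t')$ are all noncrossing, then
$$\psi(z)=\phi(t,z_0+\gamma(t))=\phi(t',z_0+\gamma(t'))=\psi(z').$$
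Chaining at most $K_1$ such steps gives, for each $v\in[-1,1]^j$,
$$\big|\{z\in(0,1)^j:\psi(z+v)\ne\psi(z)\}\big|\le3K_1\varepsilon .$$
Because the box is bisected, $\psi$ takes each sign on a subset of $(0,1)^j$ of measure at least $\frac12-\varepsilon$. Integrating over $v$ yields $(\frac12-\varepsilon)_+^2\le3\cdot2^jK_1\varepsilon$, which proves the claim.

For any $f\in\mathcal P$ and almost every $z$, the function $t\mapsto P(t,\bar f(t)+z)$ is a nonzero polynomial of degree at most $k\deg P$. Integrate its number of zeros over the cube, and sum over the $2L$ given polynomials. The result is at most $KL\deg P$. Each triple contributes at least $1/K$, and no zero is charged twice. Thus $|\mathcal T|\le KL|\mathcal T|^{1/(j+1)}$. □

### B. Covering the colliding pairs

Put
$$p=\frac1{4k+1},\qquad q=\frac{1+p}2.$$
A *cover* on a set $X$ is a random countable family of product sets $S\times T\subset X\times X$. It *contains* a pair if one of its members does. It has *cost* at most $\kappa$ if, for all finitely supported nonnegative measures $\mu,\nu$,
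$$\mathbf E\sum_{S\times T}\big(\mu(S)\nu(T)\big)^q\le\kappa\big(\mu(X)\nu(X)\big)^q.\tag{3}$$

We use two rules.

- Costs add under unions.
- If a second cover has cost $\kappa'$ conditionally on the first, then their pairwise intersections form a cover of cost $\kappa\kappa'$. To see this, apply (3) for the second cover to $\mu|_S$ and $\nu|_T$.

The trivial cover $\{X\times X\}$ has cost 1.

**Lemma 3.** *Fix $j$ and $\eta>0$. Split an interval into $1/\lambda$ equal parts, and let $J$ be a uniformly random part. There is a cover on $\mathcal P$, determined by $J$, of cost at most $K\lambda^{jp}$, that contains every $(f,h)$ for which $U=(f-h)_J/\eta$ satisfies $[U]_j\ge3$ and $[U]\le B-2$.*

*Proof.* For $v\in\mathbb Z^{k+1}$, let $S_v$ be the set of $f$ for which the coefficient vector of $f_J/\eta$ has integer part $v$. Take the sets $S_{v+b}\times S_v$, over all $v$ and all integer vectors $b$ with $[b]_j\ge2$ and $[b]\le B-1$. They contain the required pairs, and every pair they contain has $U\in\mathcal U_j$.

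There are at most $K$ choices of $b$, so fix one. Assume that $\mu,\nu$ are probability measures. For each cell $(J,v)$, let $x_-\le x_+$ be the numbers $\mu(S_{v+b})$ and $\nu(S_v)$ in increasing order.

Given $0<\xi\le1$, draw $L=\lceil1/\xi\rceil$ independent points from each measure. A cell with $x_-\ge\xi$ is hit by both samples with probability at least $(1-1/\mathrm e)^2$. Choosing one pair from each cell hit by both samples gives triples as in Lemma 2. Hence at most $K\xi^{-1-1/j}$ cells have $x_-\ge\xi$.

Let $\theta=1/(2k)$, so that $q/(1-q)=1+\theta$ and $\theta(1-q)=p$. For each $J$ we have $\sum_vx_-\le1$ and $\sum_vx_+\le2$. Splitting at $\xi=\lambda^j$ and summing dyadically above it,
$$\lambda\sum_{J,v}x_-^{1+\theta}\le\xi^\theta+K\lambda\,\xi^{\theta-1/j}\le K\lambda^{j\theta}.$$
Hölder's inequality now gives
$$\lambda\sum_{J,v}(x_-x_+)^q\le\Big(\lambda\sum x_+\Big)^q\Big(\lambda\sum x_-^{1+\theta}\Big)^{1-q}\le K\lambda^{jp}.\qquad\square$$

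**Lemma 4.** *Let $t$ be uniform on $[0,1)$ and let $0<\delta\le1$. There is a cover on $\mathcal P$, determined by $t$, of cost at most $K\delta^p\log^{2k}(2/\delta)$, that contains every $(f,h)$ with $[f-h]\ge1$ and $|f(t)-h(t)|\le\delta$.*

*Proof.* It suffices to treat $u=f-h$ with $1\le[u]<2$. The range $2^b\le[u]<2^{b+1}$ then follows by scaling, with $2^{-b}\delta$ in place of $\delta$, and these costs are summable over $b\ge0$.

Let $J_\iota$ be the dyadic interval of length $2^{-\iota}$ containing $t$, and let $\iota^*=\lceil\log_2(1/\delta)\rceil$. Write $u_i=u^{(i)}(t)/i!$ and
$$M(\iota)=\max_i|u_i|2^{-i\iota}.$$
Let $j(\iota)$ be the largest maximizing index. It is nonincreasing in $\iota$.

Translating the variable by at most 1 changes each $[\,\cdot\,]_j$ by a factor of at most $K_0$. So $[u_{J_\iota}]_j$ is within a factor $K_0$ of $\max_{i\ge j}|u_i|2^{-i\iota}$. In particular, $1/K_0\le M(0)\le2K_0$.

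For $1\le j\le k+1$, let $\iota_j$ be the number of $\iota\in\{1,\dots,\iota^*\}$ with $j(\iota)\ge j$. Then $0=\iota_{k+1}\le\dots\le\iota_1\le\iota^*$. We claim that
$$2^{-(\iota_1+\dots+\iota_k)}\le K\delta.\tag{4}$$
This is clear if $\iota_1=\iota^*$. Otherwise $j(\iota_1+1)=0$, so $M(\iota_1+1)=|u(t)|\le\delta$. Then (4) follows from $M(\iota+1)\ge2^{-j(\iota)}M(\iota)$ and $\sum_{\iota=1}^{\iota_1}j(\iota)=\sum_j\iota_j$.

Whenever $\iota_j>\iota_{j+1}$, we have $j(\iota_j)=j$. Choose a power of two $\eta_j$ with
$$M(\iota_j)/(6K_0)<\eta_j\le M(\iota_j)/(3K_0).$$
Then $U=u_{J_{\iota_j}}/\eta_j$ satisfies the conditions of Lemma 3. Since $2^{-k\iota^*}M(0)\le M(\iota_j)\le M(0)$, the list $(\iota_j,\eta_j)_j$ belongs to a fixed set of at most $K\log^{2k}(2/\delta)$ lists.

Fix such a list satisfying (4). Given $J_{\iota_{j+1}}$, the interval $J_{\iota_j}$ is uniform among its $2^{\iota_j-\iota_{j+1}}$ parts. Intersect the corresponding covers from Lemma 3 for $j=k,\dots,1$, skipping those with $\iota_j=\iota_{j+1}$. The cost is at most
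$$K\prod_j2^{-jp(\iota_j-\iota_{j+1})}=K2^{-p\sum_j\iota_j}\le K\delta^p .$$
The union over lists is the required cover. □

## IV. Recovery in a union of subspaces

Throughout this section, $a$ is $(k,\alpha)$-polynomial. We first record a small-ball estimate. The Remez inequality gives $|\{t\in[0,1]:|f(t)|\le\varepsilon[f]\}|\le K\varepsilon^{1/k}$ for nonzero $f\in\mathcal P$. For a unit vector $u$ and $f=\langle\Gamma,u\rangle$, Definition 1 then yields
$$\mathbf P\big[|\langle a,u\rangle|\le\varepsilon\big]\le\alpha^{-1}\mathbf P\big[|f(t)|\le\varepsilon,\ [f]\ge\alpha\big]\le K\varepsilon^{1/k}.\tag{5}$$

### A. An expurgation bound

In the example of Theorem 3(a), the point $0$ is likely to collide with some other point, although each other point is unlikely to collide with $0$. We therefore delete one member of each colliding pair, as in the expurgation of codes. The deletions must be arranged so that every point is likely to survive.

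For independent copies $a_1,\dots,a_\ell$ of $a$, write $\|u\|_a^2=\frac1\ell\sum_j\langle a_j,u\rangle^2$.

**Theorem 5.** *Let $F\subset\mathbb R^n$ have at most $N$ points, let $0<\delta\le1/4$, and put $\Lambda=\log(2/\delta)$. There is a set $G\subset F$, determined by the $a_j$ and an independent seed, such that*
$$\|f-h\|_a\ge\delta\|f-h\|\quad\text{for all }f,h\in G,$$
*and such that, for every $f\in F$,*
$$\mathbf P[f\notin G]\le(K\Lambda^{2k+2})^\ell(N\delta^\ell)^p.\tag{6}$$

*Proof.* We may assume that $N\delta^\ell\le1$, so that $\log N\le\ell\Lambda$. For $R\in2^{\mathbb Z}$, say that $f,h$ *conflict at scale $R$* if
$$R\le\|f-h\|<2R\quad\text{and}\quad\|f-h\|_a<\delta\|f-h\|.$$
For such a pair, the numbers $X_j=|\langle a_j,f-h\rangle|/(2\delta R)$ satisfy $\sum_jX_j^2\le\ell$.

Fix a probability vector $\pi$ on $F$ with all entries at least $1/(2N)$. We first bound the expected $\pi$-mass deleted.

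*Step 1: One scale.* Fix $F'\subset F$ and a scale, which we normalize to $R=1$. We construct a set $D\subset F'$ that meets every pair in $F'$ conflicting at this scale, with
$$\mathbf E\,\pi(D)\le(K\Lambda^{2k})^\ell(N\delta^\ell)^p\,\pi(F').\tag{7}$$

For a conflicting pair, let $b_j$ be the least nonnegative integer with $X_j\le2^{b_j}$. Then $b_j\le X_j^2$, so $\sum_jb_j\le\ell$. There are at most $4^\ell$ such vectors $b$.

Let $(\Gamma_j,t_j)$ accompany $a_j$ as in Definition 1. Pull back the cover of Lemma 4, with parameter $2^{b_j+1}\delta/\alpha$, along the map $f\mapsto\langle\Gamma_j,f\rangle/\alpha$. If the parameter exceeds 1, use the trivial cover. Since $t_j$ is independent of $\Gamma_j$, the cost is at most $K(2^{b_j}\delta)^p\Lambda^{2k}$.

Intersect these independent covers over $j$, and take the union over $b$. This gives a cover on $F'$ of cost
$$\kappa\le(K\Lambda^{2k})^\ell\delta^{p\ell}.$$
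By Definition 1, given the $a_j$, it contains each conflicting pair with probability at least $\alpha^\ell$.

For each member $S\times T$, select whichever of $S,T$ has smaller $\pi$-mass, and let $D_0$ be the union of the selected sets. Nonzero masses are at least $1/(2N)$, and $2q=1+p$. Therefore
$$\min\{\pi(S),\pi(T)\}\le(2N)^p\big(\pi(S)\pi(T)\big)^q,$$
and so $\mathbf E\pi(D_0)\le(2N)^p\kappa\,\pi(F')$. Define
$$D=\{f:\mathbf P[f\in D_0\mid a_1,\dots,a_\ell]\ge\alpha^\ell/2\}.$$
Almost surely $D$ meets every conflicting pair. Markov's inequality gives (7).

*Step 2: All scales.* Let $F(f,R)$ be the set of points of $F$ within distance $R$ of $f$. Call $f$ *active at scale $R$* if
$$|F(f,\delta R)|\le\tfrac12|F(f,5R)|.$$
The logarithms of these ratios telescope, as in metric Ramsey arguments [17]. Hence each point is active at no more than $K\Lambda\log N$ scales.

Suppose that $h,h'$ are inactive at scale $R$ and $\|h-h'\|<4R$. Then $\|h-h'\|\le2\delta R$. Otherwise $F(h,\delta R)$ and $F(h',\delta R)$ would be disjoint subsets of both $F(h,5R)$ and $F(h',5R)$, and the center of the smaller one would be active. In particular, every conflict has an active member at its scale.

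For conflicts with two active members, apply Step 1 at each scale, with $F'$ the active set. The sum of $\pi(F')$ over scales is at most $K\Lambda\log N$.

For conflicts with one active member, delete that member. To bound the probability of this, fix $f$ and an active scale $R$. Let $H$ be the inactive points at distance in $[R,2R)$ from $f$. If $H$ is nonempty, fix $h_0\in H$. All of $H$ lies within $2\delta R$ of $h_0$. Put
$$Y_j=\frac{|\langle a_j,f-h_0\rangle|}R,\qquad Z_j(h)=\frac{|\langle a_j,h-h_0\rangle|}{2\delta R},\qquad V=\max_{h\in H}\prod_j(1+Z_j(h)).$$
Isotropy gives $\mathbf EV^2\le4^\ell N$. Since $2p<1/k$, (5) gives $\mathbf EY_j^{-2p}\le K$.

If $f$ conflicts with $h\in H$, then $Y_j\le2\delta(1+X_j)(1+Z_j(h))$. Also $\prod_j(1+X_j)\le2^\ell$, so $\prod_jY_j\le(4\delta)^\ell V$. By the Markov and Cauchy–Schwarz inequalities, this event has probability at most
$$(4\delta)^{p\ell}\big(\mathbf EV^{2p}\big)^{1/2}\Big(\prod_j\mathbf EY_j^{-2p}\Big)^{1/2}\le K^\ell(N\delta^\ell)^p.$$

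Sum over active scales and use $\log N\le\ell\Lambda$. We obtain a rule that removes all conflicts and deletes expected $\pi$-mass at most a number $\varepsilon$ of the form in (6). On the null event that a conflict remains, set $G=\emptyset$.

*Step 3: Every point.* For any probability vector $\pi_0$ on $F$, apply Step 2 to the average of $\pi_0$ and the uniform vector. The expected $\pi_0$-mass deleted is at most $2\varepsilon$. The vectors $(\mathbf P[f\notin G])_{f\in F}$ of mixtures of these rules form a convex set. By the separating hyperplane theorem, some finite mixture has every entry at most $3\varepsilon$. The seed selects a rule from this mixture. □

Rational vectors $\pi_0$ and rational mixture weights suffice in Step 3. Taking the first successful mixture in a fixed enumeration makes the construction measurable in $F$.

### B. Proof of Theorem 1

The decoder first permutes the measurements uniformly at random. Equivalently, $w$ is randomly permuted, independently of $A$. Write $\tilde y=\sqrt m\,y$. The decoder then has three stages.

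1. In each subspace $\mathcal M_i$, of dimension $d_i\le d$, find the point $f_i$ that fits the first $d_i$ measurements exactly.
2. Apply Theorem 5 to $F=\{f_i\}$ and the last $\ell$ rows, obtaining $G$.
3. Output a minimizer over $G$ of the residual $\mathsf R(f)$, where $\mathsf R(f)^2=\frac1\ell\sum_{j>d}(\tilde y_j-\langle a_j,f\rangle)^2$. If $G$ is empty, output any point.

Put $\sigma^2=\rho^2_{\mathcal M}(x^\star)+\|w\|^2$. Let $x_i\in\mathcal M_i$ be a point of $\mathcal M$ nearest to $x^\star$. Then
$$\mathbf E\sum_{j\le d}(\tilde y_j-\langle a_j,x_i\rangle)^2\le2d\sigma^2.$$

If $d_i\ge1$, restrict the first $d_i$ rows to the direction space of $\mathcal M_i$. The least singular value of this square matrix is at least $d^{-1/2}$ times the least distance from a row to the span of the others. The distance for row $j$ is at least $|\langle a_j,u_j\rangle|$, where $u_j$ is a unit vector independent of $a_j$. By (5), the least singular value is below $\eta/\sqrt d$ with probability at most $Kd\eta^{1/k}$. The same argument shows that all the points in stage 1 exist almost surely.

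It follows that, with probability at least $1-\beta/3$,
$$\|f_i-x^\star\|\le(K(d+1)/\beta)^K\sigma.\tag{8}$$

Now condition on the permutation and the first $d$ rows. This fixes $F$, and the last $\ell$ rows remain independent copies of $a$. Since $m/\ell\le d+1$,
$$\mathbf E\,\mathsf R(f_i)^2\le2\|f_i-x^\star\|^2+2(d+1)\|w\|^2.$$
On the event (8), we therefore have $\mathsf R(f_i)\le(K(d+1)/\beta)^K\sigma$ with conditional probability at least $1-\beta/3$.

Choose
$$1/\delta=\tau\,\big(K'\log(2\tau)/\beta\big)^{K'},$$
with $K'$ large in terms of $k$ and $\alpha$. Then $K\Lambda^{2k+2}(\tau\delta)^p\le\beta/3$. Since $N=\tau^\ell$, (6) gives $\mathbf P[f_i\notin G]\le\beta/3$. Whenever $f_i\in G$,
$$\delta\|\hat x-f_i\|\le\|\hat x-f_i\|_a\le\mathsf R(\hat x)+\mathsf R(f_i)\le2\mathsf R(f_i).$$
Combining this with (8) and the bound on $\mathsf R(f_i)$ proves the theorem. □

## V. Discussion

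The exponent $2/(m-d)$ of [1] cannot be improved by any ensemble chosen without knowledge of $\mathcal M$. It is attained by all the polynomial ensembles of Lemma 1, whatever their fixed degree. The optimality of least squares is more fragile: it fails for rank-one measurements of every order $r\ge3$, and for order 2 when $m>2d$. Theorem 4 shows that anti-concentration does not account for the optimal exponent. Our proof uses instead that few polynomial curves can be tangent to one another at many places.

The bounds hold in probability, and we have not proved an analogue of the expected-error bound in [1]. We have not optimized the dependence on $d$, $\beta$ or the degree, and we do not know whether the logarithmic factor is necessary. It also remains to find an efficient rule for choosing which candidates to delete.

## References

[1] G. Reeves, "The fundamental limits of stable recovery in compressed sensing," in *Proc. IEEE ISIT*, 2014.

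[2] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, 2015.

[3] R. Kueng, H. Rauhut, and U. Terstiege, "Low rank matrix recovery from rank one measurements," *Appl. Comput. Harmon. Anal.*, vol. 42, 2017.

[4] E. Riegler, D. Stotz, and H. Bölcskei, "Information-theoretic limits of matrix completion," in *Proc. IEEE ISIT*, 2015.

[5] Y. Li, K. Lee, and Y. Bresler, "Optimal sample complexity for stable matrix recovery," in *Proc. IEEE ISIT*, 2016.

[6] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[7] A. Käenmäki, T. Orponen, and L. Venieri, "A Marstrand-type restricted projection theorem in $\mathbb R^3$," preprint, 2017.

[8] S. Gan, S. Guo, and H. Wang, "A restricted projection problem for fractal sets in $\mathbb R^n$," arXiv:2211.09508.

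[9] J. Zahl, "On maximal functions associated to families of curves in the plane," arXiv:2307.05894.

[10] E. Price and D. P. Woodruff, "$(1+\epsilon)$-approximate sparse recovery," arXiv:1110.4414.

[11] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high-dimensional distributions," *Int. Math. Res. Not.*, 2015.

[12] T. Wolff, "Local smoothing type estimates on $L^p$ for large $p$," *Geom. Funct. Anal.*, vol. 10, 2000.

[13] Y. Galanos, "A bilinear Kakeya inequality in the Heisenberg group," arXiv:2604.02984.

[14] J. S. Ellenberg, J. Solymosi, and J. Zahl, "New bounds on curve tangencies and orthogonalities," *Discrete Analysis*, 2016.

[15] L. Guth, "The endpoint case of the Bennett–Carbery–Tao multilinear Kakeya conjecture," *Acta Math.*, vol. 205, 2010.

[16] A. H. Stone and J. W. Tukey, "Generalized 'sandwich' theorems," *Duke Math. J.*, vol. 9, 1942.

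[17] M. Mendel and A. Naor, "Ramsey partitions and proximity data structures," *J. Eur. Math. Soc.*, vol. 9, 2007.
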